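# Exceptional points of a cubically convergent method for variational inclusions with a maximal monotone part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inclusions $0\in\varphi(z)+F(z)$ in $\mathbb R^q$, with $F$ maximal monotone and $\varphi''$ locally Lipschitz, and the iteration that replaces $\varphi$ by its Taylor polynomial of degree two. Near a semistable solution the iterates converge cubically, provided they exist there. We call a point of the graph of $F$ exceptional if, for some $\varphi$, it gives a semistable solution near which they can fail to exist. A point where $F$ is proto-differentiable is exceptional if and only if the graphical derivative is not odd. For every maximal monotone $F$, countably many uniformly porous sets cover the exceptional points. Nevertheless these points can have full Hausdorff dimension $q$, for the gradient of a convex function if $q\ge2$ and for the normal cone map of a convex set if $q\ge3$. Neither bound on $q$ can be lowered.

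*Mathematics Subject Classification*: 49J53, 47H05, 65K10, 28A80.

*Key words and phrases*: generalized equations, semistability, Borsuk's theorem, porous sets.

## 1. Introduction

This note starts from a paper of Burnet and Pietrus [2] on the inclusion

$$0\in\varphi(z)+F(z),\tag{1}$$

where $\varphi:\mathbb R^q\to\mathbb R^q$ is smooth and $F$ is set-valued. They consider the iteration

$$0\in\varphi(z_k)+\varphi'(z_k)(z_{k+1}-z_k)+M_k(z_{k+1}-z_k)^2+F(z_{k+1}),\tag{2}$$

in which we regard $M_k$ as a bilinear map. The choice $M_k=0$ is the Josephy–Newton method. The choice $M_k=\frac12\varphi''(z_k)$, due to Geoffroy, Hilout and Pietrus [6], will be called the *cubic method*.

Semistability of a solution $\bar z$, also known as strong metric subregularity, controls the speed of sequences that are already known to exist [2, 3]. Existence is usually obtained from another hypothesis, such as metric regularity [6, 13] or the hemistability of Bonnans [1].

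Proposition 4 and Theorem 5 of [2] assert that semistability yields both metric regularity and existence when $\varphi(\bar z)+F(\bar z)$ has nonempty interior. The argument, however, uses a ball centered at $0$ inside that set, and the assertions fail as stated. Let $F$ be the normal cone map of $[0,\infty)$ and let $\varphi(z)=-z-z^2-z^3$. Then $\bar z=0$ is semistable, and $\varphi(0)+F(0)=(-\infty,0]$ is the whole range of $\varphi+F$. For $0<z_0\le1/2$, the Taylor polynomial

$$-z_0^3-(1-3z_0^2)z-(1+3z_0)z^2$$

is negative on $[0,\infty)$, so the cubic method has no iterate $z_1$.

This suggests the following question. *For a given $F$, at which points of its graph is semistability enough, whatever $\varphi$ may be, and how large can the set of the remaining points be?*

We treat maximal monotone $F$ and impose no monotonicity on $\varphi$. At a point of proto-differentiability, semistability is enough exactly when the graphical derivative of $F$ is odd (Theorem 6). With no differentiability assumption, the remaining points lie in countably many uniformly porous sets (Theorem 8). One might expect them to lie on countably many Lipschitz hypersurfaces, as the points of multivaluedness of a monotone operator do [15]. This holds for those at which $F$ is proto-differentiable. In general, however, their Hausdorff dimension can be $q$, even when (1) is the stationarity condition of an optimization problem (Theorem 11).

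The closest result we know is that of Gfrerer [7]. Applied to (1) with $F$ maximal monotone, it shows that semistability implies strong metric regularity when $F$ is *strictly* proto-differentiable. The graph of the derivative is then a subspace. Our criterion requires only central symmetry and is also necessary, and Theorem 8 applies to problems that are nowhere metrically regular. The use of normal maps [11] and of a nonzero degree [8] to solve perturbed problems is classical, and Proposition 4 is an instance of it.

Section 2 fixes the terminology. Section 3 gives one condition for the iterates to exist and one for them to fail. The criterion is proved in Section 4, the upper bounds in Section 5, and the examples of full dimension are built in Section 6.

## 2. Notation and preliminaries

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, $d(y,S)$ is the distance from $y$ to $S$, and $\dim$ is Hausdorff dimension. The normal cone map of a closed convex set $K$ is $N_K$. Throughout, $F:\mathbb R^q\rightrightarrows\mathbb R^q$ is maximal monotone and $\varphi$ has a locally Lipschitz second derivative.

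**Definition 1** ([1]). A solution $\bar z$ of (1) is *semistable* if there are $c_1,c_2>0$ such that $\|z-\bar z\|\le c_2\|\delta\|$ whenever $z\in\mathbb B(\bar z,c_1)$ and $\delta\in\varphi(z)+F(z)$.

**Definition 2.** The cubic method *breaks down* at a solution $\bar z$ if, for some $\rho>0$, there are starting points $z_0$ arbitrarily close to $\bar z$ which have no successor $z_1$ in $\mathbb B(\bar z,\rho)$.

By Minty's theorem [12, Chapter 12], $J=(I+F)^{-1}$ is a nonexpansive map defined on $\mathbb R^q$, and $x\mapsto(Jx,x-Jx)$ is a bi-Lipschitz parametrization of $\operatorname{gph}F$. We use it to identify the graph with $\mathbb R^q$.

**Definition 3.** A point $\bar x=\bar z+\bar v$, with $\bar v\in F(\bar z)$, is *exceptional* if there is a map $\varphi$ with $\varphi(\bar z)=-\bar v$ for which $\bar z$ is semistable and the cubic method breaks down at $\bar z$. The set of these points is $\mathcal E(F)$.

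The *normal map* of a continuous function $\psi$ is $\Phi_\psi(x)=\psi(Jx)+x-Jx$. It satisfies

$$\Phi_\psi(x)=y,\ \ z=Jx\quad\Longleftrightarrow\quad y\in\psi(z)+F(z),\ \ x=z+y-\psi(z).\tag{3}$$

If $\bar z$ solves (1), we put $\bar x=\bar z-\varphi(\bar z)$. With $A=\varphi'(\bar z)$ we then have

$$\Phi_\varphi(x)=\Phi_A(x)-\Phi_A(\bar x)+O(\|x-\bar x\|^2).\tag{4}$$

**Definition 4.** Let $\Psi$ be a continuous map into $\mathbb R^q$ defined near $\bar x\in\mathbb R^q$, and let $c>0$ and $0<\theta\le1$.

- $\Psi$ is *$c$-expanding* at $\bar x$ if $\|\Psi(x)-\Psi(\bar x)\|\ge c\|x-\bar x\|$ near $\bar x$. Its *index* at $\bar x$ is then its Brouwer degree at the value $\Psi(\bar x)$ on small balls centered at $\bar x$.
- $\Psi$ has *$\theta$-gaps* at $\bar x$ if there are a neighborhood $U$ of $\bar x$ and nonzero vectors $y_n\to0$ with $d(\Psi(\bar x)+y_n,\Psi(U))\ge\theta\|y_n\|$.

We omit the constants when they do not matter. A bi-Lipschitz change of the variable $x$ preserves both properties, and it preserves the index up to sign.

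**Lemma 1.** *Let $\Psi$ be $c$-expanding at $\bar x$, and let $e$ be continuous with $\|e(x)-e(\bar x)\|\le\varepsilon\|x-\bar x\|$ near $\bar x$. If $\varepsilon\le c/2$, then $\Psi+e$ is $c/2$-expanding at $\bar x$ with the same index. If $\Psi$ has $\theta$-gaps and $\varepsilon\le c\theta/8$, then $\Psi+e$ has $\theta/2$-gaps, with the same sequence $(y_n)$.*

*Proof.* Assume $\Psi(\bar x)=e(\bar x)=0$. All the maps $\Psi+te$, $0\le t\le1$, are $c/2$-expanding on a common neighborhood, which gives the first claim. Suppose that $x$ is near $\bar x$ and $\|\Psi(x)+e(x)-y_n\|<\theta\|y_n\|/2$. Then $\|x-\bar x\|\le4\|y_n\|/c$. Hence $\|\Psi(x)-y_n\|<\theta\|y_n\|$, which is impossible. ∎

**Lemma 2.** *A solution $\bar z$ of* (1) *is semistable if and only if $\Phi_\varphi$ is expanding at $\bar x$.*

*Proof.* Let $\bar z$ be semistable. For $x$ near $\bar x$, put $z=Jx$ and $\delta=\Phi_\varphi(x)$. Then $\|z-\bar z\|\le c_2\|\delta\|$, and (3) gives

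$$x-\bar x=\delta+(z-\bar z)-(\varphi(z)-\varphi(\bar z))=O(\|\delta\|).$$

Conversely, let $\Phi_\varphi$ be $c$-expanding, and let $\delta\in\varphi(z)+F(z)$ with $z\in\mathbb B(\bar z,c_1)$ and $c_1$ small. If $\|\delta\|>c_1$, then $\|z-\bar z\|\le\|\delta\|$. Otherwise $x=z+\delta-\varphi(z)$ is near $\bar x$, and $\|z-\bar z\|\le\|x-\bar x\|\le\|\delta\|/c$. ∎

We shall often use *Borsuk's theorem* [4, §4]: a continuous odd map $\mathbb B(0,r)\to\mathbb R^q$ with no zero on the boundary sphere has odd degree at $0$.

## 3. Existence of the iterates

Write $p_{\zeta,M}(z)=\varphi(\zeta)+\varphi'(\zeta)(z-\zeta)+M(z-\zeta)^2$. One step of (2) from $\zeta$ consists in solving

$$0\in p_{\zeta,M}(z)+F(z).\tag{5}$$

We first record the usual consequence of semistability; compare [2, Theorem 2].

**Lemma 3.** *Let $\bar z$ be semistable and let $\mu>0$. There are $\rho,C>0$ such that, for $\zeta\in\mathbb B(\bar z,\rho)$ and $\|M\|\le\mu$, every solution $z\in\mathbb B(\bar z,\rho)$ of* (5) *satisfies*

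$$\|z-\bar z\|\le C\big(\|M-\tfrac12\varphi''(\zeta)\|+\|\zeta-\bar z\|\big)\|\zeta-\bar z\|^2.\tag{6}$$

*Proof.* Let $L$ be a Lipschitz constant of $\varphi''$ near $\bar z$. Taylor's formula gives

$$\|\varphi(z)-p_{\zeta,M}(z)\|\le\|M-\tfrac12\varphi''(\zeta)\|\,\|z-\zeta\|^2+\tfrac L6\|z-\zeta\|^3.\tag{7}$$

If $z$ solves (5), the vector on the left belongs to $\varphi(z)+F(z)$. So $\|z-\bar z\|$ is at most $c_2$ times the right side of (7). For small $\rho$ this is at most $\frac12\|z-\zeta\|$, whence $\|z-\zeta\|\le2\|\zeta-\bar z\|$. Substituting in (7) gives (6). ∎

There are thus only two possibilities at a semistable solution. Either the cubic method breaks down, or from every $z_0$ close enough to $\bar z$ it generates a sequence converging to $\bar z$ with

$$\|z_{k+1}-\bar z\|\le C\|z_k-\bar z\|^3.\tag{8}$$

**Proposition 4.** *Let $\bar z$ be semistable, let $\mu>0$, and suppose that $\Phi_\varphi$ has nonzero index at $\bar x$. There is $r>0$ such that* (5) *has a solution satisfying* (6) *whenever $\zeta\in\mathbb B(\bar z,r)$ and $\|M\|\le\mu$. In particular, the cubic method does not break down at $\bar z$.*

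*Proof.* By Lemma 2 and (7), we can choose $c>0$ and $0<r\le\rho$ such that $\|\Phi_\varphi(x)\|\ge c\|x-\bar x\|$ on $\mathbb B(\bar x,r)$, and such that $\|\varphi(z)-p_{\zeta,M}(z)\|<cr$ for $z,\zeta\in\mathbb B(\bar z,r)$ and $\|M\|\le\mu$.

The normal maps of $\varphi$ and $p_{\zeta,M}$ then differ by less than $cr$ on $\mathbb B(\bar x,r)$, so they have the same degree at $0$. The second map therefore has a zero $x$ in this ball. By (3), $z=Jx\in\mathbb B(\bar z,r)$ solves (5), and Lemma 3 applies. ∎

In the opposite direction we use a special feature of the cubic method: the leading term of its remainder is odd.

**Proposition 5.** *Let $\bar z$ be semistable and suppose that $\Phi_\varphi$ has gaps at $\bar x$. If $\varphi$ is of class $C^3$ and $\varphi'''(\bar z)u^3\ne0$ for all $u\neq0$, then the cubic method breaks down at $\bar z$.*

*Proof.* The map $P(u)=-\frac16\varphi'''(\bar z)u^3$ is odd, and $\|P(u)\|$ is comparable to $\|u\|^3$. By Borsuk's theorem on large balls, $P$ is onto. Take $y_n$ from Definition 4, choose $u_n$ with $P(u_n)=y_n$, and put $\zeta_n=\bar z+u_n$.

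Suppose that there is no breakdown. By (8), for large $n$ the point $\zeta_n$ has a successor $w_n=\bar z+O(\|u_n\|^3)$. Let $p_n$ be the Taylor polynomial of degree two at $\zeta_n$. Then $\delta_n=\varphi(w_n)-p_n(w_n)$ belongs to $\varphi(w_n)+F(w_n)$, and

$$\delta_n=\tfrac16\varphi'''(\bar z)(w_n-\zeta_n)^3+o(\|u_n\|^3)=y_n+o(\|y_n\|).$$

By (3), $\delta_n=\Phi_\varphi(x_n)$ with $x_n=w_n+\delta_n-\varphi(w_n)\to\bar x$. This contradicts the choice of $y_n$. ∎

## 4. Semistability and symmetry

The map $F$ is *proto-differentiable* at $\bar z$ for $\bar v\in F(\bar z)$ if the sets $(\operatorname{gph}F-(\bar z,\bar v))/t$ converge as $t\downarrow0$. The limit is the graph of the derivative $DF(\bar z|\bar v)$; see [12].

The graphs of $F$ and of the Lipschitz map $J$ differ by a linear isomorphism. Hence, with $\bar x=\bar z+\bar v$, proto-differentiability amounts to an expansion

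$$J(\bar x+u)=\bar z+H(u)+o(\|u\|),$$

where $H$ is Lipschitz and positively homogeneous. The graph of $DF(\bar z|\bar v)$ is $\{(H(u),u-H(u)):u\in\mathbb R^q\}$. We call the derivative *odd* if this graph is symmetric about the origin, that is, if $H$ is odd.

**Theorem 6.** *Let the maximal monotone map $F$ be proto-differentiable at $\bar z$ for $\bar v$. The following are equivalent:*

(i) *for every $\varphi$ with $\varphi(\bar z)=-\bar v$ for which $\bar z$ is semistable, the cubic method generates a sequence satisfying* (8) *from every starting point near $\bar z$;*

(ii) *$DF(\bar z|\bar v)$ is odd.*

*If* (ii) *fails, breakdown at a semistable $\bar z$ occurs for a polynomial $\varphi$ of degree three. This polynomial can be taken to be a gradient when $F$ is the subdifferential of a convex function.*

*Proof.* For a matrix $A$, put $\Psi_A(u)=u+(A-I)H(u)$. If $\varphi(\bar z)=-\bar v$ and $\varphi'(\bar z)=A$, then (4) gives

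$$\Phi_\varphi(\bar x+u)=\Psi_A(u)+o(\|u\|).\tag{9}$$

Assume (ii), and let $\bar z$ be semistable. By Lemmas 1 and 2, the odd map $\Psi_A$ is expanding at $0$, and its index equals that of $\Phi_\varphi$ at $\bar x$. This index is odd by Borsuk's theorem, so Proposition 4 gives (i).

Now suppose that $H$ is not odd. There are unit vectors $u,w$ with $\langle w,H(u)+H(-u)\rangle>0$, and hence a number $\alpha$ with

$$\langle w,H(u)\rangle+\alpha>0,\qquad\langle w,H(-u)\rangle-\alpha>0.\tag{10}$$

Let $B$ be a matrix with kernel $\mathbb Ru$ and range $w^\perp$, and put $\Lambda=\alpha wu^T+tB$. We claim that, for large $t$,

$$\Lambda x+H(x)\notin\{-sw:s\ge0\}\qquad\text{whenever }\|x\|=1.\tag{11}$$

Otherwise (11) fails for some $t_n\to\infty$ and unit vectors $x_n\to x$. Projection onto $w^\perp$ shows that $t_nBx_n$ is bounded, so $x=\pm u$. The scalar product with $w$ gives $\alpha\langle u,x\rangle+\langle w,H(x)\rangle\le0$, contrary to (10).

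Fix such a $t$. By compactness, (11) persists when a small multiple of $I$ is added to $\Lambda$, so we may assume that $\Lambda$ is invertible. For $A=I+\Lambda^{-1}$ we have

$$\Psi_A(x)=\Lambda^{-1}(\Lambda x+H(x)).$$

By (11), this positively homogeneous map is expanding at $0$, and its range is a closed cone not containing $-\Lambda^{-1}w$. It therefore has gaps, with $y_n=-\Lambda^{-1}w/n$. Set

$$\varphi(z)=-\bar v+A(z-\bar z)+\|z-\bar z\|^2(z-\bar z).$$

By (9) and Lemmas 1 and 2, $\bar z$ is semistable and $\Phi_\varphi$ has gaps at $\bar x$. Since $\varphi'''(\bar z)x^3=6\|x\|^2x$, Proposition 5 gives breakdown.

Finally, if $F$ is a subdifferential, then $J$ is a gradient. So is its blow-up limit $H$, and by homogeneity a potential of $H$ is $\frac12\langle H(x),x\rangle$. This potential is not even, so we can choose $w=u$ and $B=I-uu^T$. Then $A$ is symmetric and $\varphi$ is a gradient. ∎

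Condition (ii) does not force linearity. For instance, it holds at $(0,0)$ for the subdifferential of the square of any norm, including the $\ell_1$ norm. For polyhedra it takes a familiar form.

**Corollary 7.** *Let $K$ be a convex polyhedron and let $\bar v\in N_K(\bar z)$. Then $\bar z+\bar v\notin\mathcal E(N_K)$ if and only if $\bar v$ lies in the relative interior of $N_K(\bar z)$.*

*Proof.* The map $N_K$ is proto-differentiable, and its derivative is the normal cone map of the critical cone $T_K(\bar z)\cap\bar v^\perp$ [5, Section 2E]. That map is odd exactly when the critical cone is a subspace, which is the stated condition on $\bar v$. ∎

## 5. Size of the exceptional set

A set $E\subset\mathbb R^q$ is *uniformly porous* if there are $\varepsilon,r_0>0$ such that every ball $\mathbb B(x,r)$ with $x\in E$ and $0<r\le r_0$ contains a ball of radius $\varepsilon r$ missing $E$. In that case there is an integer $m$ such that, whenever a small cube is divided into $m^q$ equal cubes, one of them misses $E$. Hence

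$$\dim\overline E\le\frac{\log(m^q-1)}{\log m}<q.$$

Part (i) below resembles the dimension bound of Sarvas [14] for branch sets of quasiregular maps, although our maps need not be open. The homotopy in its proof is borrowed from the usual proof of invariance of domain [4, §4].

**Theorem 8.** *Let $F:\mathbb R^q\rightrightarrows\mathbb R^q$ be maximal monotone.*

(i) *$\mathcal E(F)$ is covered by countably many uniformly porous sets.*

(ii) *The exceptional points at which $F$ is proto-differentiable are covered by countably many Lipschitz hypersurfaces.*

(iii) *If $q=1$, then $\mathcal E(F)$ is at most countable.*

(iv) *If $q=2$ and $F=N_K$, then $\mathcal E(F)$ is covered by countably many Lipschitz curves.*

*Proof.* For a rational matrix $A$ and a rational $c>0$, let $E(A,c)$ be the set of points $x$ such that

$$\|\Phi_A(x')-\Phi_A(x)\|\ge c\|x'-x\|\qquad\text{for all }x'\in\mathbb B(x,c)\tag{12}$$

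and $\Phi_A$ has index $0$ at $x$. At an exceptional point, some $\Phi_\varphi$ is expanding with index $0$, by Lemma 2 and Proposition 4. By (4) and Lemma 1, so is $\Phi_A$ for every $A$ close to $\varphi'(\bar z)$. Thus the countably many sets $E(A,c)$ cover $\mathcal E(F)$.

(i) Fix $E=E(A,c)$ and a Lipschitz constant $\ell$ of $\Phi_A$, and put $\varepsilon=c/(2c+2\ell)$. Let $x\in E$ and $0<r\le c/2$. Suppose that $\mathbb B(b,\varepsilon r)$ meets $E$ for every $b\in\mathbb B(x,r/2)$. Consider

$$\Theta_t(u)=\Phi_A(x+(1-t)u)-\Phi_A(x-tu),\qquad\|u\|\le r,\quad0\le t\le\tfrac12.$$

Given $t$ and $\|u\|=r$, put $b=x-tu$ and choose $b'\in E\cap\mathbb B(b,\varepsilon r)$. Since $(1-\varepsilon)r\le\|b+u-b'\|\le c$, inequality (12) at $b'$ gives

$$\|\Theta_t(u)\|\ge\|\Phi_A(b+u)-\Phi_A(b')\|-\ell\varepsilon r\ge c(1-\varepsilon)r-\ell\varepsilon r=cr/2.$$

So $\Theta_0$ and $\Theta_{1/2}$ have the same degree. But $\Theta_0$ has degree $0$, while $\Theta_{1/2}$ is odd. This contradicts Borsuk's theorem. Hence some $\mathbb B(b,\varepsilon r)\subset\mathbb B(x,r)$ misses $E$.

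(ii) Let $x$ be such a point. By Theorem 6, (10) holds with $\alpha$ rational and with $u,w$ in a fixed countable dense subset of the sphere. For some integer $n$, the function $f=\langle w,J(\cdot)\rangle+\alpha\langle u,\cdot\rangle$ then satisfies

$$f(x+tu)-f(x)\ge|t|/n\qquad\text{for }|t|\le1/n.$$

Suppose that $x'=x+tu+p$, with $p\perp u$ and $|t|\le1/n$, has the same data $(u,w,\alpha,n)$. Both $f(x')-f(x)$ and $f(x)-f(x')$ are at least $|t|/n-(1+|\alpha|)\|p\|$. Therefore $|t|\le n(1+|\alpha|)\|p\|$, and the points with given data lie locally on a Lipschitz graph over $u^\perp$.

(iii) When $q=1$, each point of $E(A,c)$ is a strict local extremum of $\Phi_A$. A real function has at most countably many strict local extrema.

(iv) Interior points of $K$ are not exceptional, by Theorem 6, and $\partial K$ is covered by countably many Lipschitz curves. So let $\bar x\in E(A,c)\setminus K$.

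The set $\{d(\cdot,K)=1\}$ consists of one or two $C^{1,1}$ curves. Parametrize them by arc length as $\gamma(a)$, with outer unit normal $\nu(a)$ of polar angle $\vartheta(a)$. The formula $x=\gamma(a)+(t-1)\nu(a)$, $t>0$, gives locally bi-Lipschitz coordinates outside $K$, in which

$$\Phi_A=A(\gamma(a)-\nu(a))+t\nu(a).$$

Let $\bar x$ correspond to $(\bar a,\bar t)$. Up to $o(|a-\bar a|)$, the increments of $\gamma$ and $\nu$ are $(a-\bar a)\gamma'(\bar a)$ and $\pm(\vartheta(a)-\vartheta(\bar a))\gamma'(\bar a)$. In the frame $(\gamma'(\bar a),\nu(\bar a))$, therefore,

$$\Phi_A=\text{const}+\big(\psi_1(a),\,t+\psi_2(a)\big)+o(\|x-\bar x\|),$$

where $\psi_1,\psi_2$ are linear combinations of $a$ and $\vartheta(a)$. Take $t+\psi_2(a)$ as a new variable. Lemma 1 shows that $\psi_1$ is expanding at $\bar a$ with index $0$, and that the same holds for a nearby combination with rational coefficients. As in (iii), only countably many $\bar a$ are possible. Hence $\mathcal E(F)\setminus K$ lies on countably many half-lines. ∎

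For a fixed $\varphi$, let $\mathcal Y(\varphi,F)$ be the set of those $y$ for which $y\in\varphi(z)+F(z)$ has a semistable solution where the cubic method breaks down. By (3), $\mathcal Y(\varphi,F)\subset\Phi_\varphi(\mathcal E(F))$. Since $\Phi_\varphi$ is locally Lipschitz, we obtain the following.

**Corollary 9.** *For maximal monotone $F$, the set $\mathcal Y(\varphi,F)$ is covered by countably many compact sets of dimension less than $q$. In particular it is Lebesgue null and meagre.*

These results are not consequences of metric regularity. Take $F(z)=\int_0^z1_S$ on $\mathbb R$, where $S$ and its complement have positive measure in every interval, and let $-1<\varphi'<0$. Then $\varphi+F$ is monotone on no interval, so it is metrically regular around no point. Yet almost every $z$ is semistable for its own right-hand side, and by Theorem 8(iii) the method converges cubically at all but countably many of these points.

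## 6. Exceptional sets of full dimension

We now show that the dimensions in Corollary 9 can approach $q$. As in Kaufman's construction [10], we iterate a smooth map which is constant on many small cells. Here the map has to be a gradient. To achieve this we use thin cells whose orientation alternates from one generation to the next.

**Lemma 10.** *Let $Q=[-1,1]^2$ and let $N\ge2$ be an integer. There are a function $h\in C^{1,1}(\mathbb R^2)$ vanishing outside $Q$, a compact set $X\subset[-\frac12,\frac12]^2$ and $c>0$ such that:*

(i) *$\dim X=2\log N/\log(400N)$;*

(ii) *$\|\nabla h(z)-\nabla h(x)\|\ge c\|z-x\|$ for all $x\in X$ and $z\in Q$;*

(iii) *$\nabla h$ has $\frac1{48}$-gaps at every point of $X$.*

*Proof. Step 1: the cells.* For $i=1,\dots,N$ put

$$\lambda=\frac1{200N},\quad\kappa=\frac\lambda2,\quad s_i=\frac i{4N},\quad b_i=\frac i{16N},\quad S=\begin{pmatrix}0&\lambda\\1/2&0\end{pmatrix},$$

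$$\sigma_i(z)=(s_i,0)+Sz,\qquad\tau_i(y)=(1,b_i)+S^Ty.$$

Since $S^2=\kappa I$, the matrices $\kappa^{-k/2}S^k$ take only two values. The rectangles $\sigma_i(Q)=[s_i-\lambda,s_i+\lambda]\times[-\frac12,\frac12]$ are disjoint and lie in $[-\frac12,\frac12]^2$.

With $W=[-4,4]^2$ and $R=(1,2)\times(0,1)$, we have

$$\begin{aligned}\tau_i(W)&=[-1,3]\times[b_i-4\lambda,b_i+4\lambda]\subset W,\\ \tau_i(R)&=(1,\tfrac32)\times(b_i+\lambda,b_i+2\lambda)\subset R.\end{aligned}\tag{13}$$

The sets $\tau_i(W)$ are disjoint because $8\lambda<1/(16N)$. For a word $\omega=i_1\dots i_k$ of length $|\omega|=k\ge0$, write $\sigma_\omega=\sigma_{i_1}\circ\dots\circ\sigma_{i_k}$, and define $\tau_\omega$ likewise.

Let $X$ be the attractor of the contractions $\sigma_i$. It is also the attractor of the $N^2$ homotheties $\sigma_{ij}$, which have ratio $\kappa$ and disjoint images of $Q$. Hence $\dim X=\log N^2/\log(1/\kappa)$ by [9], which is (i).

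*Step 2: the first generation.* Choose a smooth function $b$ with $b(0)=0$, $0\le b'\le\frac12$, and $b=b_i$ on $[s_i-\lambda,s_i+\lambda]$. This is possible because each rise of $1/(16N)$ takes place over an interval longer than $1/(8N)$.

Choose also an even $\chi\in C_c^\infty(-1,1)$ which equals $1$ on $[-\frac12,\frac12]$, is nonincreasing on $[0,1]$, and satisfies $|\chi'|\le3$. Put

$$f(s,t)=\chi(s)\chi(t)\beta(s,t),\qquad\beta(s,t)=s+(t-1)b(s).$$

On $Q$ we have $0\le\partial_s\beta\le1$, $\beta(0,t)=0$ and $|\partial_t\beta|\le\frac12$. It follows that $|\beta|\le1$ and $\chi'(s)\beta(s,t)\le0$. Therefore $\partial_sf\le1$ everywhere, and

$$\nabla f(\mathbb R^2)\subset W\setminus R,\qquad\nabla f=(1,b_i)\ \text{ on }\sigma_i(Q).\tag{14}$$

*Step 3: iteration.* Define

$$h=\sum_\omega\kappa^{|\omega|}f\circ\sigma_\omega^{-1}.$$

The terms with $|\omega|=k$ have disjoint supports and gradients of size $O(\kappa^{k/2})$, so the series converges in $C^1$. The Hessians of all the terms are uniformly bounded. By (14), the Hessian of the term $\omega$ vanishes outside $\sigma_\omega(Q)\setminus\bigcup_i\sigma_{\omega i}(Q)$, and these sets are pairwise disjoint. Hence $G=\nabla h$ is Lipschitz.

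Since $\kappa(S^T)^{-1}=S^T$, we have

$$G=\nabla f\ \text{ outside }\bigcup_i\sigma_i(Q),\qquad G\circ\sigma_i=\tau_i\circ G\ \text{ on }Q.\tag{15}$$

Induction on the partial sums, using (13) and (14), gives $G(Q)\subset W$.

By (15), $Y=G(X)$ is the attractor of the $\tau_i$, so $Y\subset\overline R$. The identity $Y=\bigcup_i\tau_i(Y)$ shows first that the second coordinates of the points of $Y$ lie in $(0,1)$, and then that their first coordinates lie in $(1,\frac32)$. Thus $Y$ is a compact subset of the open set $R$.

*Step 4: proof of* (ii). Let $d_0>0$ be a lower bound for the distance from $Y$ to $\mathbb R^2\setminus R$ and for the mutual distances of the sets $\tau_i(W)$. Given $x\in X$ and $z\in Q\setminus\{x\}$, take the longest word $\omega$ with $x,z\in\sigma_\omega(Q)$. Write $x=\sigma_\omega(x')$, $z=\sigma_\omega(z')$ and $k=|\omega|$.

For some $i$ we have $x'\in X\cap\sigma_i(Q)$ and $z'\in Q\setminus\sigma_i(Q)$. Then $G(x')\in Y\cap\tau_i(W)$. By (14) and (15), $G(z')$ lies either outside $R$ or in some $\tau_j(W)$ with $j\ne i$. So

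$$\|G(z')-G(x')\|\ge d_0\ge\tfrac13d_0\|z'-x'\|.$$

Now $G(z)-G(x)=(S^T)^k(G(z')-G(x'))$ and $z-x=S^k(z'-x')$. As $\kappa^{-k/2}S^k$ is one of two invertible matrices, (ii) follows.

*Step 5: proof of* (iii). The rectangle $\Omega=(1,2)\times(\frac12,1)$ lies in $R$ and misses every $\tau_i(W)$. By (14) and (15), it misses $G(Q)$.

We show by induction that every $\tau_\omega(\Omega)$ misses $G(Q)$. If $z\in Q$ and $G(z)\in\tau_{i\omega}(\Omega)\subset R\cap\tau_i(W)$, then (14) and (15) force $z=\sigma_i(z')$ with $z'\in Q$. This gives $G(z')\in\tau_\omega(\Omega)$, contrary to the induction hypothesis.

Let $x\in X$, and let $\omega$ be the word of length $2n$ with $x\in\sigma_\omega(Q)$. Then $\tau_\omega$ is a homothety of ratio $\kappa^n$, and $G(x)\in\tau_\omega(W)$. The vector $y_n=\tau_\omega(\frac32,\frac34)-G(x)$ therefore satisfies

$$0<\|y_n\|\le12\kappa^n,\qquad d(G(x)+y_n,G(Q))\ge\kappa^n/4.$$

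This proves (iii). ∎

**Theorem 11.** *Let $\varphi(z)=(\|z\|^2-1)z$, the gradient of $\frac14(\|z\|^2-1)^2$. Then*

$$\dim\mathcal Y(\varphi,F)=\dim\mathcal E(F)=q$$

*holds*

(a) *for $F=\nabla g$ with some strongly convex $g\in C^{1,1}(\mathbb R^q)$, if $q\ge2$;*

(b) *for $F=N_K$ with some closed convex set $K\subset\mathbb R^q$ having $C^{1,1}$ boundary, if $q\ge3$.*

*Proof.* Put $\theta=1/48$ and $a=(2,0)$. For each $N\ge2$ take $h_N,X_N$ from Lemma 10. Multiply $h_N$ by a positive constant so that $\nabla h_N$ is $\frac12$-Lipschitz. This preserves (iii) of the lemma, and (ii) holds with some $c_N\le1$.

For positive numbers $\delta_N$ with $\delta_{N+1}\le\delta_N/4$, to be fixed below, set

$$h_*(\xi)=\sum_N\delta_N^2\,h_N(\xi/\delta_N-a).$$

The terms are supported in disjoint squares. So $\nabla h_*$ is $\frac12$-Lipschitz, and $h_*$ and $\nabla h_*$ vanish at $0$. For $m\ge2$, the function

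$$g_m(\xi)=h_*(\xi_1,\xi_2)+\tfrac12(\xi_1^2+\xi_2^2)+\xi_3^2+\dots+\xi_m^2$$

is strongly convex on $\mathbb R^m$ and has a $2$-Lipschitz gradient. Define

$$\Psi(u)=(\nabla h_*(u_1,u_2),u_3,\dots,u_q),\qquad Z_N=\delta_N\big((a+X_N)\times[-1,1]^{q-2}\big).$$

By Lemma 10, $\Psi$ is $c_N$-expanding and has $\theta$-gaps at every point of $Z_N$. Moreover, $\|\Psi(u)-\Psi(u')\|\ge c_N\|u-u'\|$ for $u,u'\in Z_N$.

We next parametrize points $(z,v)\in\operatorname{gph}F$ by $u\in\mathbb B(0,\frac12)$. In case (a), take $g=g_q$ and

$$z=u,\qquad v=\nabla g(u),\qquad e(u)=\|u\|^2u.$$

In case (b), let $K$ be the epigraph of $g=g_{q-1}$, write $u=(\xi,u_q)$, and take

$$z=(\xi,g(\xi)),\qquad v=(1-u_q)(\nabla g(\xi),-1),\qquad e(u)=\|z\|^2z-(u_q\nabla g(\xi),\,1+g(\xi)).$$

In both cases $(z,v)$ and $u$ are Lipschitz functions of each other. Thus $x=z+v$ is a bi-Lipschitz change of variable, and

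$$\Phi_\varphi(x)=\varphi(z)+v=\Psi(u)+e(u).$$

For $\delta\le\frac12$, the map $e$ is $C_0\delta$-Lipschitz on $\mathbb B(0,\delta)$. The constant $C_0$ does not depend on $(\delta_N)$, because $\nabla g$ is $2$-Lipschitz and both $g$ and $\nabla g$ vanish at $0$. We now require

$$3\sqrt q\,\delta_N\le\min\{1/2,\ c_N\theta/(8C_0)\}.$$

The set $Z_N$ lies in the interior of $\mathbb B(0,3\sqrt q\,\delta_N)$. By Lemma 1, $\Psi+e$ is expanding and has gaps at every $\bar u\in Z_N$.

Let $y=(\Psi+e)(\bar u)$. Since $\varphi'''(z)w^3=6\|w\|^2w$, Lemma 2 and Proposition 5, applied to $\varphi-y$, show that $y\in\mathcal Y(\varphi,F)$. The map $\Psi+e$ is bi-Lipschitz on $Z_N$, so

$$\dim\mathcal Y(\varphi,F)\ge\dim Z_N\ge q-2+\frac{2\log N}{\log(400N)}.$$

Letting $N\to\infty$ gives $\dim\mathcal Y(\varphi,F)=q$. The inclusion $\mathcal Y(\varphi,F)\subset\Phi_\varphi(\mathcal E(F))$ then gives $\dim\mathcal E(F)=q$. ∎

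By Theorem 8(iii) and (iv), the restrictions on $q$ in Theorem 11 are necessary.

**Remark.** Suppose that breakdown and $\mathcal E(F)$ are defined with the Josephy–Newton method instead. Then the oddness criterion, Theorem 8 and the equality $\dim\mathcal E(F)=q$ in Theorem 11 remain true. Indeed, Proposition 4 covers $M=0$, so only Proposition 5 needs a substitute.

Let $\Phi_A$ be expanding with gaps at $\bar x$. Pass to a subsequence with $y_n/\|y_n\|\to w$, and take $\varphi(z)=-\bar v+A(z-\bar z)+\|z-\bar z\|^2w$. By Lemma 3, a local Newton step from a point at distance $\|y_n\|^{1/2}$ from $\bar z$ would have residual $y_n+o(\|y_n\|)$. This is impossible, as in the proof of Proposition 5.
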